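# Optimizing a Brownian motion in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much adaptivity is needed to find the maximum of a Brownian motion on $[0,1]$. Grill, Valko and Munos (2018) reach accuracy $\varepsilon$ with probability $1-\varepsilon$ using $O(\ln^2(1/\varepsilon))$ evaluations in expectation, made one after another. We obtain the same guarantee with only $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ batches of evaluations, and prove that this number is optimal, including the constant $2$. More generally, we determine the sample complexity up to absolute constants, jointly in the accuracy, the confidence and the number of batches.

## 1 Introduction to round-efficient Brownian optimization

Let $W$ be a standard Brownian motion on $[0,1]$ with maximum $M$. In round $j$, an algorithm chooses a finite batch $Q_j\subset[0,1]$ and observes $W$ on it. The batch and its size may depend on earlier rounds and on an independent random seed. At the end, the algorithm returns the best point it has seen and its value $\hat M$. It is *$(\varepsilon,\delta)$-PAC* if $\mathbb P[M-\hat M>\varepsilon]\le\delta$.

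Let $N=\sum_j|Q_j|$ be the number of evaluations. The *sample complexity* $\mathsf N_r(\varepsilon,\delta)$ is the infimum of $\mathbb E[N]$ over all $(\varepsilon,\delta)$-PAC algorithms that never use more than $r$ rounds. We write
$$L=\ln(1/\varepsilon),\qquad D=\ln(1/\delta),\qquad \Lambda=\ln(L/\delta).$$

**Motivation** When a path is read from remote storage or measured by parallel devices, waiting for an answer can cost more than the evaluation itself. The running time is then governed by the number of rounds. A fixed grid needs one round but polynomially many evaluations in $1/\varepsilon$. A sequential method needs few evaluations but waits after each one. We determine what is possible between these extremes.

**Prior work** With a single batch of $n$ points, the optimal mean error has order $n^{-1/2}$ (Ritter, 1990). For sequential methods, Calvin (2011) obtained an error exponentially small in $\sqrt n$ with probability tending to one, and Calvin, Hefter and Herzwurm (2017) obtained every polynomial rate in $L_p$. Calvin (2007) showed that the error cannot decay faster than $\exp(-cn/\ln n)$.

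The closest work is that of Grill, Valko and Munos (2018), which builds on Munos (2011). Their algorithm OOB is $(\varepsilon,\varepsilon)$-PAC with $\mathbb E[N]=O(L^2)$ and uses one round per evaluation. Wu and Starr (2024) locate the minimum of a Brownian bridge by repeatedly halving a window, which takes logarithmically many stages.

Limited adaptivity has also been studied for finite-armed bandits (Perchet et al., 2016), Lipschitz bandits (Feng et al., 2022) and kernelized bandits (Li and Scarlett, 2022; Ma et al., 2026; Takeno and Iwazaki, 2026). Those results concern the worst case over a class of instances and do not give the complexity under the Wiener measure.

**Our contribution** For $2\le r\le L$ we prove that
$$\mathsf N_r(\varepsilon,\delta)\asymp L\Lambda+r\,(D/\varepsilon)^{2/r},$$
and we settle the remaining values of $r$ as well. The upper bound comes from a new algorithm, GRB (graded refinement of a Brownian). The lower bound covers all randomized algorithms, with arbitrary evaluation points and adaptive batch sizes. In particular, the guarantee of OOB can be met in a *sublogarithmic* number of rounds.

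**A question left open** Grill et al. ask whether their order $L^2$ can be reduced. Our lower bound for unlimited rounds shows that it cannot when $\delta=\varepsilon$. This bound is the baseline for our main subject, the price of limiting $r$.

## 2 A graded algorithm for batched Brownian optimization

The evaluated points cut $[0,1]$ into *cells*. By induction on the rounds, the restrictions of $W$ to the cells are independent Brownian bridges given the observations. For a bridge on $[a,b]$ and $y\ge\max(W(a),W(b))$, the reflection principle gives
$$\mathbb P\Big[\max_{[a,b]}W>y\,\Big|\,W(a),W(b)\Big]=\exp\Big(-\frac{2(y-W(a))(y-W(b))}{b-a}\Big).\tag{1}$$

Let $\hat M_j$ be the best value known after round $j$. The *gap* and the *slope* of a cell $I=[a,b]$ created in round $j$ are
$$g_I=\frac{\hat M_j-\max(W(a),W(b))}{\sqrt{|I|}},\qquad s_I=\frac{|W(b)-W(a)|}{\sqrt{|I|}}.$$
The initial cell $[0,1]$ has gap $0$. Below, $A$ is an absolute constant fixed in Section 4.

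**Algorithm 1 (GRB)**

1. **Input:** $\varepsilon,\delta\in(0,1/2]$ and a number of rounds $r$.
2. **Init:** $\lambda=\ln(Ar/\delta)$, $\;K=(\lambda/\varepsilon)^{2/r}$, $\;\mathcal I_0=\{[0,1]\}$.
3. **For** $j=1,\dots,r$:
   - Discard the cells $I\in\mathcal I_{j-1}$ with $g_I>\sqrt\lambda$. Call the others *live*.
   - Cut each live cell $I$ into $k_I$ equal children, where
   $$k_I=\Big\lceil \frac{A\lambda}{(1+g_I)^2}+K^j|I|\,e^{-g_I}\Big\rceil\ \text{ if } j<r,\qquad k_I=\Big\lceil A+\frac{\lambda|I|}{\varepsilon^2}\Big\rceil\ \text{ if } j=r.$$
   - Evaluate $W$ at all new endpoints in one batch, including $t=1$ when $j=1$. Let $\mathcal I_j$ be the set of children.
4. **Output:** the best point seen and its value.

Discarding cells by an upper confidence bound is the optimistic principle behind OOB, and de Freitas et al. (2012) combine it with successive grids for smooth Gaussian processes. The first term of $k_I$ spaces points in proportion to their squared distance from the best value, as in the rule of Calvin (2011).

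The second term saves the rounds. It brings a cell with a small gap down to length about $K^{-j}$, while a less promising cell may lag behind by a factor $e^{g_I}$. If a lagging cell turns out to matter, its children catch up in the next round. Catching up is expensive, but rare enough to change the expected cost only by a constant factor.

## 3 Guarantees: GRB is optimal for every number of rounds

We write $\asymp$ for equality up to positive absolute constant factors.

**Theorem 1.** *There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $e^{-1/\varepsilon}\le\delta\le1/2$,*
$$\mathsf N_r(\varepsilon,\delta)\asymp\begin{cases}D/\varepsilon^2,& r=1,\\[2pt] L\Lambda+r\,(D/\varepsilon)^{2/r},&2\le r\le L,\\[2pt] L\Lambda,& L<r\le\infty.\end{cases}$$
*The upper bounds are attained by GRB with $\min(r,\lfloor L\rfloor,\lceil 4L/\ln\Lambda\rceil)$ rounds.*

At $\delta=\varepsilon$, one, two and three rounds therefore need order $L/\varepsilon^2$, $L/\varepsilon$ and $(L/\varepsilon)^{2/3}$ evaluations. The next statement strengthens Theorem 1 of Grill et al. by giving the number of rounds at which the cost reaches $L^2$.

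**Corollary 1.** *For $\varepsilon\le\varepsilon_0$ there is an $(\varepsilon,\varepsilon)$-PAC algorithm with $\mathbb E[N]=O(L^2)$ that uses at most*
$$\Big\lceil\frac{2L}{\ln L+\ln\ln L}\Big\rceil$$
*rounds on every path. Every algorithm with these two guarantees needs $r\ge 2L/(\ln L+\ln\ln L+O(1))$.*

*Proof.* For the displayed $r$ we have $\varepsilon^{-2/r}\le L\ln L$, $L^{2/r}=O(1)$ and $r=O(L/\ln L)$, so Theorem 1 gives $O(L^2)$. Conversely, suppose $r\le L$ and put $u=2L/r$. Theorem 1 forces $e^u/u=O(L)$. Hence $u=O(\ln L)$, and then $u\le\ln L+\ln\ln L+O(1)$. ∎

We can also limit the size of the batches instead of their number.

**Corollary 2.** *In the range of Theorem 1, suppose that each batch has at most $p$ points, where $1\le p\le1/\varepsilon$. The smallest expected number of rounds of an $(\varepsilon,\delta)$-PAC algorithm is of order*
$$\frac{L\Lambda}{p}+\frac{L}{\ln(p+1)}.$$

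Thus $p$ processors give a linear speedup exactly as long as $p=O(\Lambda\ln\Lambda)$.

**Remark 1.** For general $\delta$, Grill et al. obtain $O((L+D)^2)$ evaluations. At fixed confidence, GRB uses $O(L\ln L)$ evaluations in $O(L/\ln\ln L)$ rounds.

## 4 Analysis and proof of Theorem 1

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\xi$ is a standard normal variable. Let $\mathcal F_j$ be the information available after round $j$, including the seed. We treat $W(1)$ as known from the start, so $\hat M_0=\max(0,W(1))$. This does not affect GRB, whose first batch is fixed, and it can only help any other algorithm.

### Correctness and cost of GRB

We control both the failure probability and the cost with one potential.

**Definition 1.** The *weight* of a cell is $w_I=(1+s_I)e^{-g_I}$. The *potential* after round $j$ is $Z_j=\sum_{I\in\mathcal I_j}w_I$.

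Our aim is to bound $\mathbb E[Z_j]$ by a constant. We start with a ballot estimate. Estimates of this kind are classical (see, e.g., Webb, 2011), and we prove the weighted form that we need.

**Lemma 1.** *Let $n\ge1$ be an integer and let $X$ be a Brownian bridge on $[0,n]$ from $x\ge0$ to $y\ge0$. Then*
$$\mathbb E\big[(1+|X_1-X_0|)\,\mathbf 1\{X_0,X_1,\dots,X_n\ge0\}\big]\le C\,\frac{(1+x)(1+y)}{n}.$$

*Proof.* The case $n=1$ is immediate, so let $n\ge2$ and $m=\lfloor n/2\rfloor$. Write $\pi_n(x,y)$ for the probability of the event in the statement. We first show that
$$\pi_n(x,y)\le C(1+x)\mu,\qquad\text{where }\mu=y/n+n^{-1/2}.\tag{2}$$
This is trivial when $\mu\ge1$ (so it also holds for $n=1$), and we assume $\mu<1$.

With a Brownian motion $B$ and $u(t)=nt/(n-t)$, we can write $X_t=(1-t/n)(x+B_{u(t)}+u(t)y/n)$. Put $Y_i=x+B_{u(i)}+\mu u(i)$ for $0\le i\le m$. Let $T$ be the first such index with $Y_T<0$, and $T=\infty$ if there is none. Then $\pi_n(x,y)\le\mathbb P[T=\infty]$.

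The steps of $Y$ are independent Gaussians with positive means and variances at most $4$. By log-concavity of the Gaussian tail, the overshoot $-Y_T$ given $T<\infty$ is stochastically dominated by $2|\xi|$. Define $\kappa$ by $e^{2\kappa}=\mathbb E[e^{4|\xi|}]$ and set $f(z)=1-e^{-2\mu(z+\kappa)}$. Jensen's inequality gives $\mathbb E[e^{4\mu|\xi|}]\le e^{2\mu\kappa}$, so $\mathbb E[f(Y_T);T<\infty]\ge0$. Since $f(Y_i)$ is a martingale,
$$2\mu(x+\kappa)\ge f(x)\ge\mathbb E[f(Y_m)_+;T=\infty]\ge\mathbb E[f(Y_m)_+]\,\mathbb P[T=\infty].$$
The last step is Harris's inequality for increasing functions of independent variables. Finally, $\mathbb E[f(Y_m)_+]\ge(1-e^{-2})\,\mathbb P[B_{u(m)}\ge\sqrt n]\ge c$, which proves (2).

Next we show that $\pi_n(x,y)\le C(1+x)(1+y)/n$. If $\max(x,y)\ge\sqrt n$, this follows from (2) and symmetry. Otherwise, condition on $X_m$ and apply (2) from both ends:
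$$\pi_n(x,y)\le C(1+x)(1+y)\,\mathbb E\big[(|X_m|/n+n^{-1/2})^2\big].$$
This suffices because $\mathbb E[X_m^2]\le2n$.

It remains to insert the weight. The increment $\zeta=X_1-X_0$ has mean $(y-x)/n$ and variance at most $1$. If $|y-x|\ge n$, we drop the indicator and use $\mathbb E[1+|\zeta|]\le3|y-x|/n$. Otherwise $\mathbb E[\zeta^2]\le2$, and conditioning on $X_1$ gives the bound
$$C\,\mathbb E[(1+|\zeta|)(1+x+|\zeta|)]\,\frac{1+y}{n-1}\le C\,\frac{(1+x)(1+y)}n.\qquad∎$$

The next lemma bounds the weight of the children of one cell. The bound does not grow with the number of children.

**Lemma 2.** *Consider a Brownian bridge with slope $s$ on an interval $I$. Let $y$ be the level $g\sqrt{|I|}$ above its higher endpoint value, where $g\ge0$. Cut $I$ into $k\ge16$ equal children $J$, and measure their gaps from the maximum of $y$ and the new values. For $1\le x\le x_0:=\frac12(1+g)\sqrt k$,*
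$$\mathbb E\Big[\sum_J(1+s_J)\mathbf 1\{g_J\le x\}\Big]\le Cx^2\Big(1+\frac s{\sqrt k}\Big)e^{-2g}.\tag{3}$$
*Moreover, for an absolute constant $C_1\ge1$,*
$$\mathbb E\Big[\sum_Jw_J\Big]\le C_1\Big(1+\frac s{\sqrt k}\Big)e^{-2g}.\tag{4}$$

*Proof.* After scaling, translation and reflection, the bridge $S$ runs on $[0,k]$ from $0$ to $-s\sqrt k$, and $y=g\sqrt k$. For an index $i$, put $t=i/k$ and $\sigma^2=kt(1-t)$, and write $S_i=-st\sqrt k+\sigma\xi$.

Call $i$ *high* if $S_i+x\ge\max(y,S_0,\dots,S_k)$. A child with $g_J\le x$ has a high endpoint. The sum in (3) is therefore at most $\sum_iV_i$, where
$$V_i=\mathbf 1\{i\text{ is high}\}\sum_{J\ni i}(1+s_J).$$

*Indices with $\min(i,k-i)\le x^2$.* There are at most $4x^2$ of them. A high index satisfies $S_i\ge y-x_0=\frac12(g-1)\sqrt k$. Since $\sigma^2\le k/4$, this has probability at most $\exp(-(g-1)_+^2/2)\le Ce^{-4g}$. Each increment of $S$ has mean $-s/\sqrt k$ and variance at most $1$. By Cauchy–Schwarz, $\mathbb E[V_i]\le C(1+s/\sqrt k)e^{-2g}$.

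*Indices with $\min(i,k-i)>x^2$.* Here $1\le x\le2\sigma$. A high index satisfies $S_i\ge y-x$, which implies $\xi\ge2g+s\sqrt t-2$. Given $S_i=z\ge y-x$, the process $z+x-S$, read from $i$ in both directions, forms two independent bridges. They start at $x$ and end at $z+x$ and $z+x+s\sqrt k$. If $i$ is high, both are nonnegative at integer times. Lemma 1 gives
$$\mathbb E[V_i\mid S_i=z]\le Cx^2\,\frac{(1+z+x)(1+z+x+s\sqrt k)}{i(k-i)}\le\frac{Cx^2}{k}(4+|\xi|)^2\Big(1+\frac s{\sqrt{t(1-t)}}\Big),$$
where we used $1+z+x\le\sigma(4+|\xi|)$ and $i(k-i)=k\sigma^2$. For every real $v$ we have $\mathbb E[(4+|\xi|)^2;\xi\ge v]\le Ce^{-v}$. Hence
$$\mathbb E[V_i]\le\frac{Cx^2e^{-2g}}k\Big(1+\frac{se^{-s\sqrt t}}{\sqrt{t(1-t)}}\Big).$$

We sum the last fraction over $0<i<k$. By monotonicity, the terms with $t\le1/2$ contribute at most $\sqrt2\,k\int_0^\infty se^{-s\sqrt t}\,t^{-1/2}dt\le2\sqrt2\,k$. For $t>1/2$ we have $se^{-s\sqrt t}/\sqrt t\le1$, so those terms contribute at most $\sum_{i<k}(1-i/k)^{-1/2}\le2k$. This proves (3).

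For (4), use
$$e^{-g_J}\le e^{-x_0}+\int_0^{x_0}e^{-x}\mathbf 1\{g_J\le x\}\,dx.$$
The integral is handled by (3), applied at $\max(x,1)$. The first term contributes at most $2k(1+s/\sqrt k)e^{-\sqrt k/2}e^{-g\sqrt k/2}$, which has the required form because $k\ge16$. ∎

Iterating (4) directly would lose a factor $C_1$ per round. We avoid this by showing that each cell either loses half of its weight in expectation or has a fair chance of producing the new best value. Only one cell can produce it.

**Lemma 3.** *If $A\ge64C_1^2$, then $\mathbb E[Z_j]\le C_2$ for $0\le j\le r$, where $C_2$ is absolute and does not depend on $A$.*

*Proof.* A live cell satisfies $(1+g_I)^2\le4\lambda$, so $k_I\ge A/4\ge16C_1^2$. Fix a live cell $I\in\mathcal I_{j-1}$. Condition on $\mathcal F_{j-1}$ and on the values observed outside $I$ in round $j$. Let $y$ be the best of all these values, and let $g\ge g_I$ be the gap of $I$ measured from $y$. By (4), the expected total weight of the children of $I$ is at most
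$$b=(C_1+s_I/4)\,e^{-2g}.$$
If $s_I\ge4C_1$ or $e^g\ge2C_1$, then $b\le w_I/2$.

Otherwise $b\le2C_1$, and both $s_I$ and $g$ are bounded by absolute constants. Some new point lies in the middle third of $I$. Its value has mean at least $y-(g+s_I)\sqrt{|I|}$ and variance at least $2|I|/9$. So the event $E_I$ that a new value in $I$ exceeds $y$ has conditional probability at least $c$.

In all cases, $b$ is at most $w_I/2$ plus $C$ times the conditional probability of $E_I$. The events $E_I$ are disjoint. Averaging over the outside values and summing over $I$ gives
$$\mathbb E[Z_j\mid\mathcal F_{j-1}]\le Z_{j-1}/2+C.$$
Since $\mathbb E[Z_0]=1+\mathbb E|W(1)|\le2$, the claim follows. ∎

From now on, $A=\max(64C_1^2,C_2)$.

**Proposition 1.** *GRB is $(\varepsilon,\delta)$-PAC.*

*Proof.* If GRB fails, then either $W$ exceeds $\hat M_j$ on a discarded cell $I\in\mathcal I_j$ with $1\le j<r$, or it exceeds $\hat M_r+\varepsilon$ on a cell $I\in\mathcal I_r$.

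In the first case $g_I>\sqrt\lambda\ge1$, and (1) bounds the probability given $\mathcal F_j$ by $e^{-2g_I^2}\le e^{-\lambda}w_I$. In the second case $|I|\le\varepsilon^2/\lambda$, and (1) gives the bound $e^{-2(g_I+\sqrt\lambda)^2}\le e^{-\lambda}w_I$. The failure probability is thus at most
$$e^{-\lambda}\sum_{j=1}^r\mathbb E[Z_j]\le C_2\delta/A\le\delta.\qquad∎$$

**Proposition 2.** *For $r\ge2$, GRB satisfies $\mathbb E[N]\le Cr(K+\lambda\ln\lambda)$.*

*Proof.* The first round costs $\lceil A\lambda+K\rceil$. Let $1\le j<r$, condition on $\mathcal F_{j-1}$, and fix a live cell $I\in\mathcal I_{j-1}$. We bound the cost of cutting its live children $J$ in round $j+1$. Each costs $k_J-1$ evaluations.

The choice of $k_I$ ensures that
$$|J|\le K^{-j}e^{g_I}\qquad\text{and}\qquad\tfrac12(1+g_I)\sqrt{k_I}\ge\sqrt\lambda.$$
So Lemma 2 applies with $y=\hat M_{j-1}$ for all $1\le x\le\sqrt\lambda$. New values in other cells can only increase the gaps $g_J$, which lowers the cost.

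If $j+1<r$, the cost is at most
$$A\lambda\sum_J\frac{\mathbf 1\{g_J\le\sqrt\lambda\}}{(1+g_J)^2}+Ke^{g_I}\sum_Je^{-g_J}.$$
Each term of the first sum is at most
$$\lambda^{-1}\mathbf 1\{g_J\le\sqrt\lambda\}+\int_1^{\sqrt\lambda}2x^{-3}\mathbf 1\{g_J\le x\}\,dx.$$
By (3) and (4), the expected cost is at most $C(\lambda\ln\lambda+K)w_I$.

If $j+1=r$, each live child costs at most $A+\lambda\varepsilon^{-2}K^{1-r}e^{g_I}=A+Ke^{g_I}/\lambda$. By (3), the expected number of live children is at most $C\lambda e^{-g_I}w_I$. The expected cost is at most $C(\lambda+K)w_I$.

Summing over $I$ and $j$ and using Lemma 3 completes the proof. ∎

*Proof of the upper bounds in Theorem 1.* With one round, GRB makes $\lceil A+\lambda/\varepsilon^2\rceil\le CD/\varepsilon^2$ evaluations. For $r\ge2$, run it with $\rho=\min(r,\lfloor L\rfloor,\lceil4L/\ln\Lambda\rceil)$ rounds. Since $D\le1/\varepsilon$ and $\varepsilon_0$ is small, $1\le\ln\Lambda\le2L$. Thus $2\le\rho\le6L/\ln\Lambda$. Also $\lambda\le C\Lambda$, so $\rho\lambda\ln\lambda\le CL\Lambda$.

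From $\lambda\le D(1+2\ln(A\rho))$ we get $K\le C(D/\varepsilon)^{2/\rho}$. If $\rho=r$, Proposition 2 gives the claim. If $\rho<r$, then $K\le Ce^{4L/\rho}\le C\Lambda$, and the whole cost is $O(L\Lambda)$. ∎

### No algorithm does better

Fix any $(\varepsilon,\delta)$-PAC algorithm with $\mathbb E[N]<\infty$. Let $G_j=M-\hat M_j$, which is positive almost surely.

We will use the following observation twice. For a deterministic interval $I$, let $\mathcal G_I$ be generated by the seed and the path outside the interior of $I$. Let $M^I$ be the maximum of that part of the path. Given $\mathcal G_I$, the path on $I$ is a Brownian bridge. Say that a batch *avoids* $I$ if it has no point in the interior of $I$.

> **(R)** The event that the first $j$ batches avoid $I$ belongs to $\mathcal G_I$. On this event, $Q_1,\dots,Q_{j+1}$ are determined by $\mathcal G_I$. Likewise, the event that all batches avoid $I$ belongs to $\mathcal G_I$, and on it the whole run is determined by $\mathcal G_I$.

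To see this, run the algorithm on the path obtained by interpolating $W$ linearly across $I$. That run agrees with the true one up to and including the choice of the first batch that does not avoid $I$.

To apply (R), we need many intervals at a given depth below the maximum. Let
$$U_z=\{t\in[0,1]:z<M-W(t)\le2z\}.$$

**Lemma 4.** *Let $0<z\le z_0:=0.03$ and let $m\ge1$ be an integer. There is a deterministic partition $\mathcal P(z,m)$ of $[0,1]$ into intervals of a common length $h$, with $m\le z^2/h\le Cm$, such that with probability at least $0.9$, at least $2m$ of these intervals lie in $U_z$.*

*Proof.* It suffices to find an absolute $c_1\in(0,1)$ such that $U_z$ contains an interval of length $c_1z^2$ with probability at least $0.9$. We then take $1/h=\lceil(2m+1)/(c_1z^2)\rceil$.

Extend $W$ to $[0,\infty)$. For $k\ge0$, let $T_k$ be the hitting time of $kz/4$, and let $T_k'$ be the next time at which $W$ is at distance $z/4$ from that level. Call $k$ *fast* if $T_k'-T_k\le c_1z^2$. This event is independent of the path before $T_k$. By scaling, its probability $\eta(c_1)$ does not depend on $z$, and it tends to $0$ with $c_1$.

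Let $\tau$ be the maximizer of $W$ on $[0,1]$, and fix $\theta>0$ with $\mathbb P[\tau>1-\theta]\le0.03$. We also have $\mathbb P[M<5z/4]\le0.03$. Outside these two events, let $k\ge0$ satisfy $(k+5)z/4\le M<(k+6)z/4$. Then $T_k'\le\tau$ and $[T_k,T_k')\subset U_z$, so we are done unless $k$ is fast.

For this $k$, we have $T_k\le1$, and $W$ rises by less than $2z$ above $W(T_k')$ during $[T_k',T_k'+\theta]$. By the strong Markov property, the probability that some fast index has these two properties is at most
$$\sum_{k\ge0}\mathbb P[T_k\le1]\,\eta(c_1)\frac{2z}{\sqrt\theta}\le\Big(1+\frac{4\mathbb E[M]}z\Big)\eta(c_1)\frac{2z}{\sqrt\theta}\le\frac{10\,\eta(c_1)}{\sqrt\theta}.$$
This is below $0.03$ for small $c_1$. ∎

We first obtain the part of the lower bound that does not depend on the number of rounds.

**Proposition 3.** *For $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$, we have $\mathbb E[N]\ge cL\Lambda$.*

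*Proof.* Let $z$ range over the powers of $1/4$ in $[\varepsilon,z_0]$. There are at least $L/2$ of them. Let $N_z$ count the evaluations in $U_z$, so that $\sum_zN_z\le N$. Fix an integer $m\ge1$. Let $B_z$ be the event that the algorithm succeeds, that $N_z<m$, and that the event of Lemma 4 holds.

For $I\in\mathcal P(z,m)$, let $F_{z,I}$ be the event that all batches avoid $I$, that $M^I-\hat M\le\varepsilon$, and that both endpoint values of $I$ are at least $M^I-2z$. Then $B_z\subset\bigcup_IF_{z,I}$, and $F_{z,I}\in\mathcal G_I$ by (R).

Put $q(v)=\mathbb P[\max_IW>M^I+v\mid\mathcal G_I]$. On $F_{z,I}$, formula (1) gives
$$q(z)\ge e^{-18z^2/h},\qquad q(2z)/q(z)\le e^{-6z^2/h}\le1/2.$$
Hence, for an absolute constant $C_3$,
$$\mathbb P\big[F_{z,I}\cap\{M^I+z<\max\nolimits_IW\le M^I+2z\}\big]\ge e^{-C_3m}\,\mathbb P[F_{z,I}].$$
On the event on the left, the maximizer is interior to $I$ and the error lies in $(z,3z]$. These events are therefore failures, and they are disjoint over all pairs $(z,I)$. It follows that $\sum_z\mathbb P[B_z]\le\delta e^{C_3m}$.

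Choose $m=\lceil\Lambda/(2C_3)\rceil$, so that $\delta e^{C_3m}\le C\sqrt L$. Since $\mathbb P[N_z\ge m]\ge0.4-\mathbb P[B_z]$,
$$\mathbb E[N]\ge m\,(0.2L-C\sqrt L)\ge cL\Lambda.\qquad∎$$

We now turn to the rounds. Whatever has been observed so far, one further evaluation is unlikely to reduce the error by a large factor.

**Lemma 5.** *For every $\mathcal F_j$-measurable point $t$ and every $x>0$,*
$$\mathbb P[M-W(t)\le xG_j\mid\mathcal F_j]\le72x^2.$$

*Proof.* We may assume that $x\le1/2$ and that $t$ has not been evaluated. Scale, translate and reflect so that the cell containing $t$ is $[0,1]$, with endpoint values $0$ and $-s\le0$. Then $\hat M_j\ge0$. Write $u=W(t)=-st+\sigma\xi$, where $\sigma^2=t(1-t)$.

The event implies $M-u\le xM$. Thus $0<M\le2u$, and so $M\le u+2xu$. Given $u>0$, apply (1) and $1-e^{-v}\le v$ on both sides of $t$. The probability that both bridges stay below $u+2xu$ is at most
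$$\frac{8xu^2}{t}\cdot\frac{4xu(2u+s)}{1-t}=32x^2\,\frac{u^3(2u+s)}{\sigma^2}.$$
When $u>0$, we have $u\le\sigma\xi$ and $\xi>st/\sigma\ge s\sigma$. The last fraction is then at most $2\sigma^2\xi^4+s\sigma\xi^3\le\frac32\xi^4$. We conclude with $\mathbb E[\xi^4;\xi>0]=\frac32$. ∎

**Lemma 6.** *There is an absolute $c_0\in(0,z_0]$ such that, for every algorithm, every $j\ge0$ and every $n\ge\max(\mathbb E[N],j)$,*
$$\mathbb P[G_j>y_j]\ge0.9,\qquad\text{where }y_0=c_0\text{ and }y_j=c_0\,(c_0j/n)^{j/2}\text{ for }j\ge1.$$

*Proof.* Put $n_i=\mathbb E|Q_i|$. Lemma 5 and a union bound give $\mathbb P[G_{i-1}/G_i\ge v]\le72n_i/v^2$ for $v>1$. Integrating, $\mathbb E[G_{i-1}/G_i]\le1+17\sqrt{n_i}$. For $j\ge1$, the inequality of arithmetic and geometric means and the concavity of the square root yield
$$\mathbb E\big[(G_0/G_j)^{1/j}\big]\le\frac1j\sum_{i=1}^j\big(1+17\sqrt{n_i}\big)\le18\sqrt{n/j}.$$
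By Markov's inequality, $G_j\ge G_0\,(j/(360^2n))^{j/2}$ with probability at least $0.95$. It remains to choose $c_0\le360^{-2}$ with $\mathbb P[G_0>c_0]\ge0.95$. ∎

Lemma 6 will give the lower bound $cr\varepsilon^{-2/r}$. The extra factor $D^{2/r}$ comes from the last two rounds: the final batch must be dense even on intervals that are quite unlikely to contain the maximum.

We use the following theorem of Vervaat (1979) and Biane (1986). The maximizer $\tau$ of a standard Brownian bridge $\beta$ is uniform on $[0,1]$. The process $u\mapsto\beta(\tau)-\beta(\tau+u\bmod1)$ is a normalized Brownian excursion, independent of $\tau$. The excursion has second moment $3u(1-u)$ at time $u$, so
$$\mathbb E[(\beta(\tau)-\beta(t))^2\mid\tau]\le3|t-\tau|.\tag{5}$$

**Lemma 7.** *Let $X$ be a Brownian bridge on an interval of length $h$, with endpoint values in $[y-a\sqrt h,\,y]$, where $a\ge1$. Let $Q$ be a fixed set of at most $q$ points of the interval, where $q\ge1$. Then*
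$$\mathbb P\big[\max X>\varepsilon+\max(y,\max\nolimits_QX)\big]\ge\exp\big(-C(a^2+q\varepsilon^2/h)\big).$$

*Proof.* By scaling and translation, we may assume that the interval is $[0,1]$ and $y=0$. Add $0,\frac14,\frac34,1$ to $Q$, which only shrinks the event. Now $Q$ cuts $[0,1]$ into at most $4q$ pieces. Let $E$ be the event that some piece $J$ has $|J|\ge1/(40q)$ and has both endpoint values within $6\sqrt{|J|}$ of $\max(0,\max_QX)$.

The event $E$ depends only on the values on $Q$. Given these values and on $E$, formula (1) shows that the event in the statement has probability at least $\exp(-144-160q\varepsilon^2)$. It remains to prove $\mathbb P[E]\ge e^{-Ca^2}$.

Let $\phi\le0$ be the function that agrees with $X$ at $0$ and $1$, vanishes on $[\frac14,\frac34]$, and is linear on the two outer quarters. Let $\tilde{\mathbb P}$ be the law of $\phi+\beta$. For this path, the level $\max(0,\max_Q(\phi+\beta))$ is at most $\beta(\tau)$. Consider the piece $J$ containing $\tau$.

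- It lies in $[\frac14,\frac34]$ with probability $1/2$.
- It is shorter than $1/(40q)$ with probability at most $1/10$.
- By (5) and Markov's inequality, $\beta$ is below $\beta(\tau)-6\sqrt{|J|}$ at one of its endpoints with probability at most $1/12$.

Thus $\tilde{\mathbb P}[E]\ge0.3$. Let $\ell$ be the linear mean of $X$. By the Cameron–Martin formula, the density $d\tilde{\mathbb P}/d\mathbb P$ has second moment
$$\exp\Big(\int_0^1(\phi'-\ell')^2\Big)\le\exp\Big(\int_0^1\phi'^2\Big)\le e^{8a^2}.$$
Cauchy–Schwarz now gives $\mathbb P[E]\ge0.09\,e^{-8a^2}$. ∎

**Proposition 4.** *Let $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$. An $(\varepsilon,\delta)$-PAC algorithm with one round has $\mathbb E[N]\ge cD/\varepsilon^2$. With $2\le r\le L$ rounds, it has $\mathbb E[N]\ge cr(D/\varepsilon)^{2/r}$.*

*Proof.* Put $n=\mathbb E[N]+L+D$. Proposition 3 gives $n\le C\,\mathbb E[N]$, so it is enough to bound $n$. Since $\mathbb P[G_r\le\varepsilon]\ge1/2$, Lemma 6 forces $y_r<\varepsilon$. Therefore
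$$n\ge c\,r\,\varepsilon^{-2/r}.\tag{6}$$

Suppose $r=1$. With probability at least $0.8$, both $|Q_1|\le10n$ and $|W(1)|\le2$. Lemma 7, applied given $\mathcal F_0$ with $y=\hat M_0$ and $a=2$, yields $D\le C(1+n\varepsilon^2)$. Together with (6), this gives $D\le Cn\varepsilon^2$.

Now suppose $r\ge2$. Fix an integer $1\le m\le n$ and set
$$y=y_{r-2},\qquad x=\sqrt{m/(720n)},\qquad z=xy/2\le z_0.$$
Each of the following events has probability at least $0.9$.

1. $G_{r-2}>y$, by Lemma 6.
2. Fewer than $m$ points $t\in Q_{r-1}$ satisfy $M-W(t)\le xG_{r-2}$. Indeed, their expected number is at most $72x^2n=m/10$ by Lemma 5.
3. At least $2m$ intervals of $\mathcal P(z,m)$ lie in $U_z$, by Lemma 4.
4. $N\le10n$, by Markov's inequality.

Assume that all four hold. On $U_z$ we have $M-W\le xy<xG_{r-2}<G_{r-2}$. So $U_z$ contains no point of the first $r-2$ batches and fewer than $m$ points of $Q_{r-1}$. At least $m$ of the intervals in $U_z$ are thus avoided by the first $r-1$ batches. One of them has at most $10n/m$ points of $Q_r$ in its interior.

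For $I\in\mathcal P(z,m)$, let $F_I$ be the event that the first $r-1$ batches avoid $I$, that $Q_r$ has at most $10n/m$ points in its interior, and that both its endpoint values are at least $M^I-2z$. We have shown that $\sum_I\mathbb P[F_I]\ge0.6$. By (R), $F_I\in\mathcal G_I$, and on $F_I$ the batch $Q_r$ is determined by $\mathcal G_I$.

Apply Lemma 7 given $\mathcal G_I$, with level $M^I$, $a=2z/\sqrt h$ and $q=10n/m$. Here $1\le a^2\le Cm$ and $1/h\le Cm/z^2\le Cn/y^2$. The event in that lemma implies that the algorithm fails and that the maximizer is interior to $I$. These failures are disjoint for different $I$, so
$$\delta\ge0.6\exp\Big(-C\Big(m+\frac{n^2\varepsilon^2}{my^2}\Big)\Big).$$
Hence $D\le C_4\big(m+n^2\varepsilon^2/(my^2)\big)$ for an absolute constant $C_4\ge1$.

If $D<2C_4$, then (6) already proves the claim. Otherwise take $m=\lfloor D/(2C_4)\rfloor$, which gives $n^2\ge cD^2y^2/\varepsilon^2$. Substituting the value of $y$, with $0^0=1$, we obtain
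$$n^r\ge c\,c_0^r\,(r-2)^{r-2}\,(D/\varepsilon)^2.$$
Take $r$-th roots and use $(r-2)^{(r-2)/r}\ge cr$. ∎

Propositions 3 and 4 give all the lower bounds, which completes the proof of Theorem 1.

*Proof of Corollary 2.* Apply Theorem 1 with $r=\min(\lfloor L\rfloor,\lceil4L/\ln(p+1)\rceil)$, so that $(D/\varepsilon)^{2/r}\le e^{4L/r}\le Cp$. Split each batch into groups of at most $p$ points. The expected number of rounds is at most $r+\mathbb E[N]/p\le C(r+L\Lambda/p)$.

Conversely, let $R$ be the number of rounds of any $(\varepsilon,\delta)$-PAC algorithm with batches of size at most $p$. Proposition 3 gives $\mathbb E[R]\ge cL\Lambda/p$. Now stop the algorithm after $j=\lfloor10\,\mathbb E[R]\rfloor$ rounds. It makes at most $jp$ evaluations and still succeeds with probability at least $0.4$. Lemma 6 gives $c_0(c_0/p)^{j/2}<\varepsilon$, so $j\ge cL/\ln(p+1)$. ∎

## 5 Conclusion and directions for extensions

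We determined the trade-off between rounds and expected evaluations for Brownian optimization. The $O(\ln^2(1/\varepsilon))$ guarantee of Grill et al. can be met in $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ rounds and no fewer. We have not optimized the constants in Theorem 1, and we report no experiments.

Two questions are not addressed here.

1. **A budget that holds on every path.** GRB pays for a rare lag with a large batch. If such batches are forbidden, the dependence on $\delta$ for a given number of rounds may change.
2. **Other Gaussian processes.** Lemmas 2, 3 and 5 rely on the conditional independence of the cells. A process without the Markov property would need a substitute for it.

## References

- P. Biane. Relations entre pont et excursion du mouvement brownien réel. *Ann. Inst. H. Poincaré Probab. Statist.* 22, 1986.
- J. M. Calvin. A lower bound on complexity of optimization on the Wiener space. *Theoret. Comput. Sci.* 383, 2007.
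- J. M. Calvin. An adaptive univariate global optimization algorithm and its convergence rate under the Wiener measure. *Informatica* 22, 2011.
- J. M. Calvin, M. Hefter and A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. *J. Complexity* 39, 2017.
- N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.
- J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018. arXiv:1901.04884.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- C. Ma, K. Chen and J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627, 2026.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.
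- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.* 44, 2016.
- K. Ritter. Approximation and optimization on the Wiener space. *J. Complexity* 6, 1990.
- S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
- W. Vervaat. A relation between Brownian bridge and Brownian excursion. *Ann. Probab.* 7, 1979.
- C. Webb. Exact asymptotics of the freezing transition of a logarithmically correlated random energy model. *J. Stat. Phys.* 145, 2011.
- E. Wu and S. Starr. Online minimum search for a Brownian bridge. arXiv:2407.19490, 2024.
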